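# Compressed Sensing with Wide Gaussian Matrices: The Asymptotic Gain from Discrete Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much sparser an optimal solution of the noisy Compressed Sensing (CS) problem can be than the solution found by Orthogonal Matching Pursuit (OMP). Bertsimas and Johnson measured savings of a few percent on small Gaussian instances by applying branch-and-bound to an $\ell_2$ regularized formulation. We determine the largest saving available to any algorithm in a high dimensional limit of their model. The matrix and noise are Gaussian, the signal to noise ratio is fixed, and the planted $k$-sparse signal has a continuous limiting amplitude profile. Both $k$ and $n/k$ tend to infinity, the number of measurements is proportional to $k\log(n/k)$, and the tolerance is a fixed fraction $\alpha$ of the energy of the measurements. We first compute the limiting optimal value, with and without regularization. We then prove that OMP is asymptotically within a factor $\log(1/\alpha)/(1-\alpha)$ of the optimal sparsity, and that this factor is sharp. For the Gaussian amplitudes used by Bertsimas and Johnson, the sharp factor is much smaller. At their default tolerance $\alpha=0.2$, the largest limiting saving is about $1.2\%$. It is zero whenever $\alpha\ge0.401$ or the signal to noise ratio is at most $23.1$.

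## 1 Introduction

Given $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $\epsilon>0$, the noisy *Compressed Sensing* (CS) problem asks for the fewest columns of $A$ that explain $b$ to within the tolerance [2, 3]:
$$s_{\rm opt}=\min_{x\in\mathbb R^n}\|x\|_0\quad\text{s.t.}\quad\|Ax-b\|^2\le\epsilon. \tag{1}$$
Bertsimas and Johnson [1] developed a branch-and-bound algorithm for the regularized problem
$$\mathrm{OPT}_\gamma=\min_{x\in\mathbb R^n}\|x\|_0+\frac1\gamma\|x\|^2\quad\text{s.t.}\quad\|Ax-b\|^2\le\epsilon, \tag{2}$$
which is (1) when $\gamma=\infty$.

Their main empirical finding is that this effort buys sparsity. They use Gaussian matrices, signal amplitudes and noise, with $\epsilon=\alpha\|b\|^2$. Their solutions have on average $3.10\%$ fewer nonzero entries than the best of three heuristics, one of which is Orthogonal Matching Pursuit (OMP) [4].

Those experiments use a time limit and a restricted set of columns. They therefore leave open whether better relaxations or more computation would produce much larger savings. Every feasible vector has at least $s_{\rm opt}$ nonzero entries. If OMP returns $s_{\rm omp}$ of them, no algorithm can save more than the fraction
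$$1-s_{\rm opt}/s_{\rm omp}.$$
In this work, we analyze this fraction for large, wide Gaussian matrices.

### 1.1 Contributions and Structure

All results concern the model of Section 3. There $k\to\infty$, $n/k\to\infty$, $m$ is proportional to $k\log(n/k)$, the amplitude profile is continuous, and $\alpha$ and the noise level are fixed.

1. We compute the limit of $\mathrm{OPT}_\gamma/k$ whenever $1/(\gamma k)$ has a finite limit (Theorem 1). For a pure noise target, we also obtain the exact loss of sparsity caused by regularization (Corollary 1). For weak regularization it is quadratic in $1/\gamma$, while the bound in [1, Theorem 2] is linear.
2. We prove $s_{\rm omp}/s_{\rm opt}\le\log(1/\alpha)/(1-\alpha)+o(1)$. Signals with equal amplitudes show that the constant is sharp (Theorem 3).
3. For Gaussian amplitudes, we find the sharp constant $\Gamma(\alpha)$ over all noise levels and sampling rates. We also find the critical tolerance and the critical noise level beyond which OMP is always asymptotically optimal (Theorem 4).

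Section 2 discusses earlier work and Section 3 sets up the model. Section 4 computes the optimal value, and Section 5 counts the iterations of OMP. Section 6 compares the two.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, and $\log_+=\max\{\log,0\}$. The matrix $\Pi^\perp_{\mathcal V}$ projects onto the orthogonal complement of a subspace or vector $\mathcal V$. The standard normal density is $\varphi$. An event holds *with high probability* (w.h.p.) if its probability tends to one. A relation between random quantities that contains $o(1)$ is asserted w.h.p., for some deterministic null sequence.

## 2 Literature Review

In this section, we describe the closest results on the two quantities being compared and identify the ideas we borrow.

### 2.1 Exact Sparse Approximation

Problem (1) is NP-hard [3] and hard to approximate [5]. In regression experiments, however, exact subset selection and forward selection often perform similarly [6].

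When $b$ is independent of $A$, Problem (1) is a form of lossy compression. Rate-distortion arguments give lower bounds [7], and the successive encoder of Venkataramanan, Sarkar and Tatikonda [8] attains the Gaussian rate-distortion function. The unregularized pure noise case of Theorem 1 is essentially contained in this line of work. Our construction adapts the encoder of [8], with step sizes chosen for the ridge penalty. Nakanishi-Ohno et al. [9] study the pure noise problem at fixed aspect ratio by the nonrigorous replica method, and compare it numerically with OMP.

For planted binary signals, the threshold for statistical recovery is studied in [10, 11]. Luneau, Barbier and Macris [12] express the limiting mutual information for discrete amplitudes through a potential of the same form as our unregularized one. Theorem 1 concerns the objective value of (2). It must therefore also account for the tolerance, the ridge penalty, and columns used only to fit the residual.

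### 2.2 Orthogonal Matching Pursuit

OMP starts from $\mathcal S_0=\emptyset$. At iteration $t$, it computes the least squares residual $r_t$ of $b$ on the columns in $\mathcal S_t$. It stops if $\|r_t\|^2\le\epsilon$, and otherwise adds an index $i_t$ maximizing $|r_t^TA_i|$.

Tropp and Gilbert [13] and Fletcher and Rangan [14] give conditions for exact support recovery with Gaussian matrices, without noise or at diverging signal to noise ratio. The idea of representing correlations by Brownian motions is from [14]. We need a version that remains valid after incorrect selections, and obtain it by the Gaussian conditioning method of [15, 16]. A fixed point condition of the kind that appears in Theorem 2 also arises in Takeuchi's analysis of message passing at sublinear sparsity [17]. These works do not determine the ratio $s_{\rm omp}/s_{\rm opt}$.

## 3 Model Properties

In this section, we specify the model and record the estimates used throughout. We consider a sequence of instances with
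$$k\to\infty,\qquad L:=\log(n/k)\to\infty,\qquad 2kL/m\to\beta\in(0,\infty).$$
In particular, $k=o(m)$ and $m=o(n)$. Let $A_0,\dots,A_n$ be independent $N(0,I_m/m)$ vectors, and set
$$A=[A_1,\dots,A_n],\qquad b=Ax^\star+\sigma A_0,\qquad\epsilon=\alpha\|b\|^2,$$
where $\sigma>0$ and $\alpha\in(0,1)$ are fixed.

The signal $x^\star$ is deterministic. After relabeling, it is supported in $[k]$ and $|x^\star_1|\ge\dots\ge|x^\star_k|$. We assume that it has an *amplitude profile*: a continuous, nonincreasing, integrable function $a:[0,1)\to[0,\infty]$ such that
$$\sum_{i\le pk}(x_i^\star)^2\to H(p):=\int_0^pa\qquad\text{for all }p\in[0,1]. \tag{3}$$
Define
$$E(p)=\sigma^2+\int_p^1a,\qquad\epsilon_0=\alpha E(0).$$
Thus $E(p)$ is the energy left after the $pk$ largest entries are removed.

By monotonicity, (3) holds uniformly in $p$. Any $o(k)$ entries therefore carry energy $o(1)$. Comparing an entry with the averages on either side of it also gives
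$$k(x^\star_{\lceil pk\rceil})^2\to a(p)\quad\text{uniformly on compact subsets of }(0,1). \tag{4}$$

We use three examples.

- *Pure noise* is the case $x^\star=0$, with $a\equiv0$.
- *Equal amplitudes* $\pm k^{-1/2}$ give $a\equiv1$.
- *Gaussian amplitudes* are independent $N(0,1/k)$ entries, drawn independently of the matrix and noise.

For the last example, put
$$Q(z)=2\int_z^\infty\varphi(y)\,dy,\qquad G(z)=2\int_0^zy^2\varphi(y)\,dy.$$
The law of large numbers gives (3) in probability, with
$$a(Q(z))=z^2,\qquad E(Q(z))=\sigma^2+G(z).$$
Our results apply by passing to almost surely convergent subsequences and conditioning on the signal. The signal to noise ratio is $1/\sigma^2$. Up to rescaling, this is the synthetic model of [1].

**Lemma 1.** *Let $\bar A=[A_0,A]$.*

*(i) All singular values of $[A_0,\dots,A_k]$ are $1+o(1)$. In particular, $\epsilon=\epsilon_0+o(1)$.*

*(ii) For every $C$ there is a constant $K$ such that, w.h.p., $K^{-1}\|y\|\le\|\bar Ay\|\le K\|y\|$ for all $y$ with $\|y\|_0\le Ck$.*

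*Proof.* Except with probability $2e^{-mt^2/2}$, the singular values in (i) lie within $\sqrt{(k+1)/m}+t$ of one [18, Theorem II.13]. This gives (i).

For (ii), there are $e^{O(m)}$ supports. For fixed $\eta$, the unit sphere on each support has an $\eta$-net of size $e^{o(m)}$. For a unit vector $y$, the chi-square Chernoff bound $(t^2e^{1-t^2})^{m/2}$ applies to $\Pr(\|\bar Ay\|\ge t)$ when $t>1$, and to $\Pr(\|\bar Ay\|\le t)$ when $t<1$. A large $t$ and $\eta=1/2$ give an upper constant $K_1$. A small $t$ and $\eta=t/(2K_1)$ then give the lower constant $t/2$. ∎

## 4 The Optimal Value

In this section, we compute the limit of (2). A solution can use planted columns, possibly with shrunken coefficients. It can also use *spurious* columns, those with $i>k$, that happen to correlate with the residual. We must find the best balance between the two.

Assume $1/(\gamma k)\to\lambda\in[0,\infty)$. For $R>0$, define
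$$\mu(R)=\frac{1+\sqrt{1+4\beta\lambda R}}{2R},\qquad V(R)=\frac1\beta\int_{\epsilon_0}^{\max\{R,\epsilon_0\}}\mu(r)\,dr.$$
Note that $\mu(R)$ is the positive root of
$$R\mu^2-\mu=\beta\lambda. \tag{5}$$
Finally, define the continuous function
$$F_\lambda(p)=p+\min_{0\le\theta\le1}\Big\{\lambda\theta^2H(p)+V\big(E(p)+(1-\theta)^2H(p)\big)\Big\}.$$

**Theorem 1.** *In the model of Section 3, if $1/(\gamma k)\to\lambda\in[0,\infty)$, then $\mathrm{OPT}_\gamma/k\to\min_{[0,1]}F_\lambda$ in probability. In particular, $s_{\rm opt}/k\to\min_{[0,1]}F_0$, where*
$$F_0(p)=p+\frac1\beta\log_+\frac{E(p)}{\epsilon_0}.$$

In words, it is asymptotically optimal to keep the $pk$ largest planted entries and multiply them by $\theta$. The remaining energy $R$ is then reduced to $\epsilon_0$ with spurious columns, at cost $kV(R)$.

### 4.1 A Lower Bound

We prove a bound for each feasible vector, which we will also apply to OMP.

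**Proposition 1.** *Fix $C$. Uniformly over feasible $x$ with $\|x\|_0\le Ck$,*
$$\frac1k\Big(\|x\|_0+\frac1\gamma\|x\|^2\Big)\ge F_\lambda\Big(\frac{|\mathrm{supp}(x)\cap[k]|}{k}\Big)-o(1).$$

*Proof.* Since $b-Ax=\bar A(\sigma,x^\star-x)$, Lemma 1 shows that w.h.p. all these vectors lie in a ball of constant radius. Write $x=u+v$, with $u$ supported in $[k]$ and $v$ outside $[k]$. Put
$$R(u)=\sigma^2+\|x^\star-u\|^2,\qquad\mu_0=\mu(\epsilon_0),$$
$$I(R,\rho)=\log(1+\mu_0\rho^2)+\frac{\mu_0R}{1+\mu_0\rho^2}-\mu_0\epsilon_0.$$

*Step 1: counting.* Condition on $A_0,\dots,A_k$ satisfying Lemma 1(i). Then $\|b-Au\|^2=R(u)+o(1)$ uniformly on the ball, and $Av\sim N(0,\|v\|^2I/m)$. With $y=1+\mu_0\|v\|^2$, a Gaussian integral gives
$$\mathbb E\,e^{-m\mu_0\|b-Ax\|^2/2}=y^{-m/2}e^{-m\mu_0\|b-Au\|^2/(2y)}.$$
For fixed $x$ and $\delta>0$, Markov's inequality yields
$$\Pr\big(\|b-Ax\|^2\le\epsilon_0+\delta\big)\le\exp\Big(-\frac m2\big[I(R(u),\|v\|)-\mu_0\delta-o(1)\big]\Big).$$

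The number of sets $\mathcal N$ of $j\le Ck$ spurious indices is at most
$$\binom nj\le e^{jL+k}=\exp\Big(\frac m2\cdot\frac{\beta j}k+o(m)\Big).$$
For each $\mathcal N$, fix an $\eta$-net of the ball in the coordinates $[k]\cup\mathcal N$, with $e^{o(m)}$ points. By a union bound, w.h.p. every net point with squared residual at most $\epsilon_0+\delta$ satisfies
$$I(R(u),\|v\|)\le\beta|\mathcal N|/k+(\mu_0+1)\delta.$$

Rounding a feasible vector to its net changes the residual norm by at most $K\eta$, by Lemma 1(ii). Moreover, $I$ is uniformly continuous on bounded sets. Taking $\eta$ and then $\delta$ small gives, uniformly over the feasible vectors under consideration,
$$\beta\|v\|_0/k\ge I(R(u),\|v\|)-o(1). \tag{6}$$

*Step 2: the cost of the spurious part.* We have $I(R,\rho)+\beta\lambda\rho^2\ge\psi(R)$, where
$$\psi(R)=\min_{y>0}\Big\{\log y+\frac{\mu_0R}y-\mu_0\epsilon_0+\frac{\beta\lambda(y-1)}{\mu_0}\Big\}.$$
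The expression in braces tends to infinity at both ends of $(0,\infty)$. By (5), its only stationary point is $y=\mu_0/\mu(R)$. Hence $\psi(\epsilon_0)=0$ and $\psi'(R)=\mu(R)$. Together with (6), and because costs are nonnegative, this gives
$$\|v\|_0/k+\lambda\|v\|^2\ge V(R(u))-o(1).$$

*Step 3: the planted part.* Let $p=\|u\|_0/k$ and $\theta=\min\{1,\|u\|/\sqrt{H(p)}\}$, with $\theta=1$ if $H(p)=0$. Then $\|u\|^2\ge\theta^2H(p)$. By Cauchy–Schwarz and (3),
$$R(u)\ge E(0)-2\|u\|\sqrt{H(p)}+\|u\|^2-o(1)\ge E(p)+(1-\theta)^2H(p)-o(1).$$
Since $V$ is continuous and nondecreasing, adding the costs of $u$ and $v$ proves the claim. ∎

### 4.2 A Matching Construction

*Proof of Theorem 1.* Fix $p$ and $\theta$. Let $u$ agree with $\theta x^\star$ on the first $\lfloor pk\rfloor$ coordinates and vanish elsewhere. Its cost divided by $k$ is at most $p+\lambda\theta^2H(p)+o(1)$. Its squared residual tends to
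$$R_0=E(p)+(1-\theta)^2H(p).$$
If $R_0<\epsilon_0$, then $u$ is feasible w.h.p.

Otherwise, fix a small $\eta>0$ and define
$$c(R)=\frac{\sqrt{\beta/R}}{\mu(R)},\qquad R_{\ell+1}=\Big(\sqrt{R_\ell}-\eta\sqrt\beta\,c(R_\ell)\Big)^2+\eta\,c(R_\ell)^2.$$
Then $R_{\ell+1}=R_\ell-\eta\,d(R_\ell)+O(\eta^2)$, where, using (5),
$$d(R)=\frac{\beta(2R\mu(R)-1)}{R\mu(R)^2}>0,\qquad 1+\lambda c(R)^2=\frac{\mu(R)}\beta\,d(R). \tag{7}$$
So there is a first index $M=O(1/\eta)$ with $R_M<\epsilon_0$.

Split the spurious columns into $M$ blocks of nearly equal size. At stage $\ell$, the current residual $w$ is independent of the next block. The scores $\sqrt m\,w^TA_i/\|w\|$ in that block are therefore independent standard normals. Each lies in $[\sqrt{2L}-2,\sqrt{2L}-1]$ with probability at least $\varphi(\sqrt{2L}-1)\gg e^{-L}=k/n$. W.h.p. we can choose $\lfloor\eta k\rfloor$ such columns, using only their scores. Give each the coefficient $c(R_\ell)/\sqrt k$.

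Their weighted sum has component $\eta\sqrt\beta\,c(R_\ell)+o(1)$ along $w$. Its orthogonal component is Gaussian, independent of the scores, and has squared norm $\eta\,c(R_\ell)^2+o(1)$. By induction, the squared residual after this stage tends to $R_{\ell+1}$. The final vector is thus feasible w.h.p.

By (7), the added cost divided by $k$ tends to
$$\sum_{\ell<M}\eta\big(1+\lambda c(R_\ell)^2\big)=\frac{1+O(\eta)}\beta\sum_{\ell<M}\mu(R_\ell)(R_\ell-R_{\ell+1}).$$
This Riemann sum tends to $V(R_0)$ as $\eta\to0$. Hence $\mathrm{OPT}_\gamma/k\le\min F_\lambda+o(1)$. In particular, optimal solutions have $O(k)$ nonzero entries, and Proposition 1 gives the reverse inequality. ∎

**Remark 1.** By Proposition 1, the fraction of planted columns in an optimal solution approaches the set of minimizers of $F_\lambda$. Take $\lambda=0$, equal amplitudes, and any fixed $\alpha$ with $\epsilon_0\le\sigma^2$. Then $F_0$ is strictly concave. The fraction tends to one if $\beta<\log(1+\sigma^{-2})$, and to zero if $\beta>\log(1+\sigma^{-2})$. This is the threshold of [11], although (1) is given neither $k$ nor $\sigma$.

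### 4.3 The Effect of Regularization

Theorem 2 of [1] bounds the extra nonzero entries caused by regularization by a multiple of $1/\gamma$. For a pure noise target, we can compute their number.

**Corollary 1.** *Let $x^\star=0$ and $1/(\gamma k)\to\lambda\in(0,\infty)$. Put $w(R)=\sqrt{1+4\beta\lambda R}$. Any optimal solution $\bar x$ of (2) satisfies*
$$\frac{\|\bar x\|_0-s_{\rm opt}}k\to\frac1\beta\int_{\alpha\sigma^2}^{\sigma^2}\frac{(w(R)-1)^2}{4R\,w(R)}\,dR$$
*in probability. The limit is positive, and is asymptotic to $\frac12\beta\sigma^4(1-\alpha^2)\lambda^2$ as $\lambda\to0$.*

*Proof.* The limiting optimal value is $f(\lambda)=V(\sigma^2)$. Evaluating $\bar x$ in the problem with parameter $\lambda+\eta$ gives
$$f(\lambda+\eta)-f(\lambda)\le\eta\|\bar x\|^2+o(1)$$
for small $\eta$ of either sign. Hence $\|\bar x\|^2\to f'(\lambda)=\int dR/w$, and
$$\frac{\|\bar x\|_0}k\to f(\lambda)-\lambda f'(\lambda)=\frac1\beta\int\frac{(1+w)^2}{4Rw}\,dR,$$
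with all integrals over $[\alpha\sigma^2,\sigma^2]$. Subtract $s_{\rm opt}/k\to\beta^{-1}\int dR/R$. The last assertion follows from $w-1\sim2\beta\lambda R$. ∎

## 5 The Sparsity of Orthogonal Matching Pursuit

In this section, we show that OMP minimizes the same function $F_0$, but only over an initial interval. Define
$$p^-=\inf\{p\in[0,1):a(p)\le\beta E(p)\},\qquad p^+=\inf\{p\in[0,1):a(p)<\beta E(p)\},$$
with $\inf\emptyset=1$. The intervals $(p^-,p^+)$ for different values of $\beta$ are disjoint. Thus $p^-=p^+$ for all but countably many $\beta$.

**Theorem 2.** *In the model of Section 3,*
$$\min_{[0,p^+]}F_0-o(1)\le\frac{s_{\rm omp}}k\le\min_{[0,p^-]}F_0+o(1).$$

### 5.1 An Exact Representation

Put $x_0=\sigma$ and $x_i=x_i^\star$ for $i\ge1$, so that $b=\sum_{i=0}^nx_iA_i$. Run OMP for
$$T=\big\lceil k\big(1+\beta^{-1}\log(1/\alpha)\big)\big\rceil=o(m)$$
iterations, ignoring its stopping rule. Define
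$$\mathcal U_t=\{0,\dots,n\}\setminus\mathcal S_t,\qquad E_t=\sum_{i\in\mathcal U_t}x_i^2,\qquad\tau_t=\|r_t\|^{-2},\qquad\nu_t=\tau_tr_t.$$
The index $0$ is never selected, so $E_t\ge\sigma^2$.

**Lemma 2.** *On an enlarged probability space, there are independent standard Brownian motions $B_0,\dots,B_n$ and random scalars $D_t,\kappa_t$ such that, for $t<T$,*
$$\nu_t^TA_i=D_tx_i+B_i(\tau_t)/\sqrt m\qquad(i\in\mathcal U_t), \tag{8}$$
$$D_tE_t=1-\sum_{i\in\mathcal U_t}x_iB_i(\tau_t)/\sqrt m, \tag{9}$$
$$\tau_{t+1}-\tau_t=(\nu_t^TA_{i_t})^2/\kappa_t. \tag{10}$$
*Moreover, $m\kappa_t/(1-x_{i_t}^2/E_t)$ is chi-square with $m-t-1$ degrees of freedom.*

*Proof.* Let $\mathcal V_t$ be the span of $b$ and the columns in $\mathcal S_t$. Set $\mathcal V_{-1}=\{0\}$, $\nu_{-1}=0$ and $\tau_{-1}=0$. Almost surely any $m$ of $b,A_1,\dots,A_n$ are linearly independent. Thus $\dim\mathcal V_t=t+1$ and $\tau_t$ is strictly increasing.

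The vector $\nu_t$ lies in $\mathcal V_t$, satisfies $\nu_t^Tb=1$, and is orthogonal to the selected columns. Hence $\nu_t-\nu_{t-1}\perp\mathcal V_{t-1}$. Since $\|\nu_t\|^2=\tau_t$,
$$\nu_t-\nu_{t-1}=\sqrt{\tau_t-\tau_{t-1}}\;d_t,$$
where $d_t$ is a unit vector in $\mathcal V_t$ orthogonal to $\mathcal V_{t-1}$. The equation $\nu_{t+1}^TA_{i_t}=0$ now gives (10), with $\kappa_t=\|\Pi^\perp_{\mathcal V_t}A_{i_t}\|^2$.

Let $y_t=(x_i)_{i\in\mathcal U_t}$. We reveal $\bar A$ in rounds. At the start of round $t$, we know $b$, the selected columns, and $d_j^T\bar A$ for $j<t$. These determine $d_t$ and $\tau_t$. We claim that, given this information,
$$Z_t:=\Pi^\perp_{\mathcal V_{t-1}}\bar A_{\mathcal U_t}\Pi^\perp_{y_t}\quad\text{has the law of}\quad\Pi^\perp_{\mathcal V_{t-1}}W\,\Pi^\perp_{y_t},$$
where $W$ is a fresh matrix with independent $N(0,1/m)$ entries. For $t=0$, this holds because $b=\bar Ay_0$. Each round has two parts.

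First, reveal $Z_t^Td_t\sim N(0,\Pi^\perp_{y_t}/m)$. The vector
$$\bar A_{\mathcal U_t}y_t=b-\sum_{i\in\mathcal S_t}x_iA_i$$
is known and lies in $\mathcal V_t$. So $d_t^T\bar A$, and with it $i_t$, is now determined. The remainder $\Pi^\perp_{\mathcal V_t}Z_t$ equals $\Pi^\perp_{\mathcal V_t}\bar A_{\mathcal U_t}$ and is conditionally independent of the revealed vector.

Second, reveal column $i_t$ of this remainder. It is centered Gaussian with covariance $(1-x_{i_t}^2/E_t)\Pi^\perp_{\mathcal V_t}/m$, which gives the law of $\kappa_t$. It is conditionally independent of the action of the remainder on vectors orthogonal to both $y_t$ and the coordinate vector $e_{i_t}$. These are exactly the vectors supported on $\mathcal U_{t+1}$ and orthogonal to $y_{t+1}$. The claim follows for $t+1$.

Now add an independent standard normal multiple of $y_t/\|y_t\|$ to $\sqrt m\,Z_t^Td_t$, and append independent standard normals on $\mathcal S_t$. The resulting vector $g_t$ is $N(0,I_{n+1})$ given the past. On $\mathcal U_t$, the vectors $\bar A^Td_t$ and $g_t/\sqrt m$ differ by a multiple of $y_t$.

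Set $B(0)=0$ and $B(\tau_t)-B(\tau_{t-1})=\sqrt{\tau_t-\tau_{t-1}}\,g_t$. Interpolate with independent Brownian bridges, and continue with an independent Brownian motion after the last time. Each interval length is known before its increment is drawn, so $B$ is a standard Brownian motion in $\mathbb R^{n+1}$. Summing the increments gives (8). Substituting (8) in $1=\sum_{i\in\mathcal U_t}x_i\nu_t^TA_i$ gives (9). ∎

### 5.2 Counting Iterations

*Proof of Theorem 2.* Let $t_*$ be the stopping iteration of OMP. W.h.p., for all $t<\min\{t_*,T\}$, the time $\tau_t$ lies in the fixed interval $\mathcal J=[1/(2E(0)),\,2/\epsilon_0]$. Put
$$M_i=\sup_{\tau\in\mathcal J}\frac{|B_i(\tau)|}{\sqrt\tau},\qquad\xi_i=\sqrt{k/m}\;M_i.$$

*Step 1: estimates uniform in time.* For $\delta>0$, let $\mathcal X$ consist of the indices $i\in[k]$ with $\xi_i>\delta$ and the indices $i>k$ with $\xi_i>\sqrt\beta+\delta$. We call these indices *exceptional*. W.h.p.:

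- **(P1)** $|\mathcal X|\le\delta k$, and the sum of $\xi_i^2$ over $\{0,\dots,k\}\cup\mathcal X$ is at most $\delta k$.
- **(P2)** For every $\tau\in\mathcal J$, more than $T$ spurious indices satisfy $\sqrt{k/m}\,B_i(\tau)/\sqrt\tau\ge\sqrt\beta-\delta$.

To prove these, cover $\mathcal J$ by finitely many intervals $[\tau',(1+\eta)\tau']$, with $\eta$ small in terms of $\delta$ and $\beta$. The reflection principle gives
$$\Pr(M_i>z)\le C_\eta e^{-z^2/(2+2\eta)}.$$
Therefore
$$\mathbb E\xi_i^2=o(1),\qquad\mathbb E\big[(1+\xi_i^2)\mathbf 1\{\xi_i>\sqrt\beta+\delta\}\big]=o(e^{-L}).$$
Since $n=ke^L$, Markov's inequality gives (P1).

For (P2), consider one interval of the cover. With probability much larger than $e^{-L}$, we have $B_i(\tau')\ge(\sqrt{2L}-1)\sqrt{\tau'}$ and $B_i$ stays above $B_i(\tau')-1$ on the interval. These events are independent over $i$, so w.h.p. more than $T$ of them occur. Each gives the required inequality on that interval.

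Since (P1) and (P2) hold w.h.p. for each fixed $\delta$, they hold w.h.p. for some sequence $\delta\to0$. We use that sequence from now on.

By (9), (P1) and Cauchy–Schwarz, $D_tE_t=1+o(1)$. Chi-square concentration and $\max_{i\ge1}x_i^2\to0$ give $\kappa_t=1+o(1)$. Both estimates are uniform over $t<\min\{t_*,T\}$. The scores $c_i(t)=\sqrt k\,r_t^TA_i/\|r_t\|$ thus satisfy
$$\Big|c_i(t)-(1+o(1))\frac{\sqrt k\,x_i}{E_t\sqrt{\tau_t}}\Big|\le\xi_i\qquad(i\in\mathcal U_t), \tag{11}$$
where the factor $1+o(1)$ does not depend on $i$.

By (P2), some unselected spurious index has score at least $\sqrt\beta-\delta$. Equation (10) then gives $\tau_{t+1}/\tau_t\ge1+(\beta-o(1))/k$. Consequently $t_*<T$, and
$$t_*\le t+\frac k\beta\log_+\frac1{\epsilon_0\tau_t}+o(k)\qquad(t\le t_*). \tag{12}$$

*Step 2: the upper bound.* If $p^-=0$, apply (12) with $t=0$. Otherwise, fix $0<p<p^-$. By compactness, there is $\eta\in(0,1-p)$ such that
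$$a(q+\eta)\ge(\beta+\eta)E(q)\qquad(0\le q\le p). \tag{13}$$
We show by induction that $\mathcal S_t\subseteq[k]\cup\mathcal X$ for $t\le\min\{pk,t_*\}$. We first check that this inclusion implies
$$E_t=E(t/k)+o(1),\qquad\tau_t=1/E_t+o(1), \tag{14}$$
with errors uniform in $t$.

By (11), if a nonexceptional $j\in[k]$ is selected ahead of a nonexceptional $i\in[k]$, then $|x_j|\ge|x_i|-O(\delta)/\sqrt k$. Let $\mathcal G=\mathcal S_t\setminus\mathcal X$, and let $\mathcal G'$ be the first $|\mathcal G|$ nonexceptional indices. Pairing $\mathcal G\setminus\mathcal G'$ with $\mathcal G'\setminus\mathcal G$ gives $\|x_{\mathcal G}\|\ge\|x_{\mathcal G'}\|-O(\delta)$. Since $|\mathcal X|=o(k)$, (3) now yields $\|x_{\mathcal S_t}\|^2=H(t/k)+o(1)$. This is the first part of (14).

For the second part, sum (10) and substitute (8). The inclusion and (P1) show that the squares of the Brownian terms sum to $o(1)$. By the triangle inequality in $\ell_2$,
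$$\tau_t-\tau_0=\sum_{j<t}\frac{x_{i_j}^2}{E_j^2}+o(1)=\sum_{j<t}\Big(\frac1{E_{j+1}}-\frac1{E_j}\Big)+o(1).$$
Since $\tau_0=1/E_0+o(1)$, (14) follows.

Now let $t<\min\{pk,t_*\}$. Some nonexceptional index $1\le i\le t+|\mathcal X|+1$ is unselected. By (4), (11), (13) and (14),
$$|c_i(t)|\ge\sqrt{\beta+\eta}-o(1).$$
Every nonexceptional spurious index has absolute score at most $\sqrt\beta+\delta$. Hence $i_t\in[k]\cup\mathcal X$, which completes the induction.

If $t_*\le pk$, then $t_*/k\le F_0(p)$. Otherwise, (12) and (14) at $t=\lfloor pk\rfloor$ give $t_*/k\le F_0(p)+o(1)$. Since $s_{\rm omp}\le t_*$ and $F_0$ is continuous, the upper bound follows.

*Step 3: the lower bound.* If $p^+=1$, apply Theorem 1. Otherwise, choose $p\in(0,1)$ arbitrarily close to $p^+$ with $a(p)<\beta E(p)$.

Suppose a nonexceptional index $i\in(pk,k]$ is selected for the first time at iteration $t<t_*$. Then $E_t\ge E(p)-o(1)$. By least squares optimality and Lemma 1(i),
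$$1/\tau_t\le\|\bar A_{\mathcal U_t}y_t\|^2=(1+o(1))E_t.$$
Thus (4) and (11) give $|c_i(t)|\le\sqrt{a(p)/E(p)}+o(1)<\sqrt\beta-\delta$, contradicting (P2).

The output of OMP therefore uses at most $pk+o(k)$ planted columns. Proposition 1 gives $s_{\rm omp}/k\ge\min_{[0,p]}F_0-o(1)$. Letting $p\to p^+$ finishes the proof. ∎

## 6 The Largest Possible Saving

In this section, we maximize the gap between Theorems 1 and 2. Together they give
$$\frac{s_{\rm omp}}{s_{\rm opt}}\le\mathcal R+o(1),\qquad\mathcal R:=\frac{\min_{[0,p^-]}F_0}{\min_{[0,1]}F_0}.$$
Let $q$ minimize $F_0$ on $[0,1]$. Then $E(q)\ge\epsilon_0$, since otherwise decreasing $q$ would lower $F_0$. Put $h=a/E=-(\log E)'$.

If $\mathcal R>1$, then $p^-<q$ and $h(p^-)\le\beta$. Subtracting $\beta^{-1}\log(E(q)/\epsilon_0)\ge0$ from both $F_0(p^-)$ and $F_0(q)$ gives
$$1<\mathcal R\le\frac1q\Big(p^-+\frac1\beta\log\frac{E(p^-)}{E(q)}\Big)=\frac1q\Big(p^-+\frac1\beta\int_{p^-}^qh\Big). \tag{15}$$

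### 6.1 Arbitrary Amplitudes

**Theorem 3.** *In the model of Section 3, for every amplitude profile and all $\beta,\sigma>0$,*
$$\frac{s_{\rm omp}}{s_{\rm opt}}\le\frac{\log(1/\alpha)}{1-\alpha}+o(1).$$
*For each $\alpha$, no smaller constant is valid for all $\beta$ and $\sigma$, even with equal amplitudes.*

*Proof.* Suppose $\mathcal R>1$, and put $r=E(q)/E(p^-)\in[\alpha,1)$. On $[p^-,q)$ we have $a\le\beta E(p^-)$, so $q-p^-\ge(1-r)/\beta$. The function $\log(1/r)/(1-r)$ is decreasing and exceeds one on $(0,1)$. Thus (15) gives
$$\mathcal R\le\frac{\log(1/r)}{1-r}\le\frac{\log(1/\alpha)}{1-\alpha}.$$

For sharpness, take $a\equiv1$ and $\beta=1$. Then $p^-=p^+=0$, so $s_{\rm omp}/k\to\log(1/\alpha)$. For small $\sigma$, the point $p=(1-\alpha)(1+\sigma^2)$ lies in $[0,1]$ and satisfies $F_0(p)=p$. Let $\sigma\to0$. ∎

### 6.2 Gaussian Amplitudes

We now ask how much of this gap remains for the amplitudes used in [1]. Define
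$$\Delta(z)=z^3\varphi(z)-G(z),\qquad\text{so that}\qquad\Delta'(z)=z^2(1-z^2)\varphi(z).$$
The function $\Delta$ increases from $0$ to $s_c:=\Delta(1)\approx0.04322$, and then decreases to $-1$. Its unique positive zero is $z_0\approx1.3688<\sqrt2$. Put $\alpha_c=G(z_0)\approx0.4009$ and
$$\Gamma(\alpha)=\begin{cases}\dfrac{Q(z_0)+z_0\varphi(z_0)\log(\alpha_c/\alpha)}{Q(G^{-1}(\alpha))},&\alpha<\alpha_c,\\[2mm]1,&\alpha\ge\alpha_c.\end{cases}$$

**Theorem 4.** *Consider the model of Section 3 with Gaussian amplitudes.*

*(i) For all $\beta,\sigma>0$, we have $s_{\rm omp}/s_{\rm opt}\le\Gamma(\alpha)+o(1)$. No smaller constant is valid for all $\beta$ and $\sigma$, and $\Gamma(\alpha)>1$ exactly when $\alpha<\alpha_c$.*

*(ii) If $\sigma^2\ge s_c$, then $s_{\rm omp}/s_{\rm opt}\to1$ in probability for all $\alpha$ and $\beta$. For each $\sigma^2<s_c$, this fails for some $\alpha$ and $\beta$.*

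*Proof.* Write $s=\sigma^2$. At $p=Q(z)$,
$$h=\frac{z^2}{s+G(z)},\qquad\frac{dh}{dz}=\frac{2z\,(s-\Delta(z))}{(s+G(z))^2}.$$
If $\mathcal R>1$, then (15) forces $h>\beta\ge h(p^-)$ somewhere in $(p^-,q)$. When $s\ge s_c$, the function $h$ is decreasing in $p$, so this is impossible. This proves the first assertion of (ii).

For $0\le s<s_c$, let $z_s\in(1,z_0]$ solve $\Delta(z_s)=s$, and put
$$\beta_s=h(Q(z_s))=\frac1{z_s\varphi(z_s)}.$$
As $p$ increases, $h$ decreases from infinity to $\beta_s$, which it reaches at $Q(z_s)$. It then increases. If $s>0$, it finally decreases to zero. If $s=0$, it keeps increasing.

*Step 1: eliminating $\beta$.* Suppose $0<s<s_c$ and $\mathcal R>1$. If $\beta<\beta_s$, then $p^-$ lies on the final decreasing part of $h$, which is impossible. So $\beta\ge\beta_s$. It follows that $p^-\le Q(z_s)<q$, and that $h\le\beta$ on $[p^-,Q(z_s)]$. Also $q<1$, since $F_0$ is increasing near $1$. From (15),
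$$\mathcal R\le\frac1q\Big(Q(z_s)+\frac1{\beta_s}\log\frac{s+G(z_s)}{E(q)}\Big). \tag{16}$$

*Step 2: eliminating the noise.* Put $\alpha'=E(q)/(1+s)\ge\alpha$. We hold $\alpha'$ fixed and let $s$ decrease from its given value to zero. Write $z=z_s$ and $e(y)=s+G(y)$. Define $u=u_s$ by
$$e(u)=\alpha'(1+s),\qquad\text{that is,}\qquad G(u)=\alpha'-s(1-\alpha').$$
Initially $Q(u)=q$ and $0<u<z$.

As $s$ decreases, both $u$ and $z$ increase. So does $e(z)/(1+s)=z^3\varphi(z)/(1+s)$, since $z<\sqrt3$. This last quantity initially exceeds $\alpha'$ and ends at $\alpha_c$. Hence $0<u<z$ throughout, and
$$\alpha\le\alpha'<\alpha_c.$$
In particular, $\mathcal R=1$ whenever $\alpha\ge\alpha_c$.

The right side of (16) equals $1+X(s)/Q(u_s)$, where
$$X(s)=Q(z)+\frac{e(z)}{z^2}\log r-Q(u),\qquad r=\frac{e(z)}{\alpha'(1+s)}.$$
The partial derivative of this expression in $z$ vanishes at $z_s$. Also $dQ(u)/ds=(1-\alpha')/u^2$. Using $r\ge1+\log r$, we obtain
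$$X'(s)=\frac{1+\log r-\alpha'r}{z^2}-\frac{1-\alpha'}{u^2}\le(1-\alpha')\Big(\frac{1+\log r}{z^2}-\frac1{u^2}\Big). \tag{17}$$

To bound $\log r$, let $\omega(y)=2y^5\varphi(y)/e(y)$. Since $e(y)\ge G(y)\ge\frac23y^3\varphi(y)$,
$$\frac{y\,\omega'(y)}{\omega(y)}=5-y^2-\frac{2y^3\varphi(y)}{e(y)}\ge2-y^2>0\qquad(0<y\le z).$$
Thus $\omega(y)\le\omega(z)=2z^2$, and
$$\log r=\log\frac{e(z)}{e(u)}=\int_u^z\frac{\omega(y)}{y^3}\,dy\le\frac{z^2}{u^2}-1.$$
By (17), $X'\le0$. At the given noise level we therefore have $0<X(s)\le X(0)$ and $Q(u_s)\ge Q(u_0)$. Hence
$$\mathcal R\le1+X(0)/Q(u_0)=\Gamma(\alpha').$$

For $s=0$, consider the function of $p$ equal to $1$ on $[0,Q(z_0)]$ and to $h(p)/\beta_0$ afterwards. It is nondecreasing, and exceeds one beyond $Q(z_0)$. Its average over $[0,Q(G^{-1}(\alpha))]$ is $\Gamma(\alpha)$. So $\Gamma$ is nonincreasing, and exceeds one exactly when $\alpha<\alpha_c$. We conclude that $\mathcal R\le\Gamma(\alpha')\le\Gamma(\alpha)$.

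*Step 3: sharpness.* Let $\alpha<\alpha_c$ and $\beta=\beta_0$. For every $s>0$ we have $h(Q(z_0))<\beta_0$, so $p^+\le Q(z_0)$. Theorems 1 and 2 give
$$\frac{s_{\rm omp}}{s_{\rm opt}}\ge\frac{\min_{[0,Q(z_0)]}F_0}{F_0(Q(G^{-1}(\alpha)))}-o(1).$$
As $s\to0$, the function $F_0$ converges uniformly to its noiseless version, which is nonincreasing on $[0,Q(z_0)]$. The displayed fraction therefore tends to $\Gamma(\alpha)$.

Finally, fix $0<s<s_c$ and take $\alpha<s/(1+s)$. Then $F_0'=1-h/\beta$ on $(0,1)$. At $\beta=\beta_s$, the function $F_0$ strictly decreases on an interval extending from $0$ beyond $Q(z_s)$. So $\min_{[0,Q(z_s)]}F_0>\min_{[0,1]}F_0$. This inequality persists for slightly larger $\beta$, for which $p^+\le Q(z_s)$. Theorems 1 and 2 then give the second assertion of (ii). ∎

### 6.3 Summary of Findings

Table 1 evaluates the sharp constants of Theorems 3 and 4.

**Table 1.** Supremum over $\beta$ and $\sigma$ of the limiting saving $1-s_{\rm opt}/s_{\rm omp}$, rounded.

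| $\alpha$ | 0.05 | 0.1 | 0.2 | 0.3 | 0.5 |
|---|---|---|---|---|---|
| Gaussian amplitudes | 10.3% | 5.0% | 1.2% | 0.14% | 0 |
| Equal amplitudes (worst profile) | 68.3% | 60.9% | 50.3% | 41.9% | 27.9% |

These limits apply to every algorithm that returns a feasible vector, whatever its relaxation, regularization parameter or running time. They also bound the saving over the best of any collection of heuristics that includes OMP.

At $\alpha=0.2$, the two experiments in [1] report savings over OMP of $2.71\%$ and $4.78\%$. They use $m=100$ and $n\le800$, and our theorems make no prediction at that size. Theorem 4 shows that savings this large cannot persist along any sequence of instances with Gaussian amplitudes in our regime.

## 7 Conclusion

We computed the limiting optimal value of the regularized CS problem for wide Gaussian matrices at a fixed noise level and relative tolerance. From it we derived sharp bounds on the sparsity that exact optimization can save over OMP. The answer depends strongly on the amplitudes. At $\alpha=0.2$, the largest saving is about $1.2\%$ for Gaussian amplitudes and about $50\%$ for equal amplitudes. Signals with nearly equal amplitudes and little noise are therefore the natural test instances for exact methods.

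Our results give no convergence rate and do not cover a fixed ratio $n/m$, where the size of the saving remains open. It is also open whether a polynomial time algorithm can obtain the saving when it is positive.
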